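# The Minimax Regret of Restless Mixing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits whose rewards form a stationary mixing process on a finite set. Regret is measured against the best *policy* that knows the law of the rewards, rather than against the best arm. We determine the minimax regret up to a factor $(\log T)^{o(1)}$. Under $\varphi$-mixing it is $T/(\log T)^{1/2+o(1)}$, whether the coefficients vanish from the third one on or decay arbitrarily slowly. Under $\beta$-mixing at rate $n^{-p}$, the exponent $1/2$ becomes $\min\{1/2,\,p/(p+1)\}$, so the problem becomes strictly harder below the summability threshold $p=1$. A single algorithm, which knows nothing about the coefficients, attains all these rates. The main step is a bound, with the optimal exponent, on the reward that a policy loses by periodically forgetting its past.

## 1 Introduction

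**Restless bandits with mixing arms.** In a restless bandit, all $K$ reward processes evolve at every step, and the agent sees only the reward of the arm she pulls. Audiffren and Ralaivola [1] proposed to assume that these processes are stationary, finite-valued and $\varphi$-mixing, and left $\beta$-mixing for future work. They described a trade-off between exploration, exploitation and independence: ignoring data makes estimation easier, but has a cost. In the restless case dependence is also useful, since past rewards tell the agent when to switch arms. The basic question is therefore how fast an agent who knows only that the rewards mix can catch up with one who knows their law.

**Best arm and best policy.** The analyses in [1, 2, 3, 4] compare the agent with the best fixed arm. Grünewälder and Khaleghi [3] formulate the regret against the best policy. They show that this policy gains at most $2T\varphi(1)$ over the best arm, which leaves a regret bound linear in $T$. Khaleghi [5] obtains the analogous result for linear bandits. For finite Markov chains with observed states, Ortner, Ryabko, Auer and Munos [6] achieve regret $\tilde O(\sqrt T)$ against the best policy, and ask about more general time series. We know of no published sublinear bound that holds uniformly over a class defined by mixing coefficients.

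More is known under full information. Aggregating finite-memory experts is consistent for every stationary ergodic binary sequence [7]. Sharan, Kakade, Liang and Valiant [8] show that remembering only $L$ observations costs $O(\sqrt{I/L})$ per step, where $I$ is the mutual information between past and future. This is the closest precedent for our upper bound. Their argument does not apply to bandits, because an agent who forgets also changes what she observes next. Finite-memory approximations do exist for partially observed Markov models under filter stability [9], an assumption we do not make.

**Contributions and structure of the paper.** Section 2 states the minimax rates. Section 3 gives the algorithm and reduces its analysis to a bound on the cost of forgetting, which is proved in Section 4. Section 5 gives the matching lower bounds, which need only two independent arms. One concentration argument is deferred to the Appendix.

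## 2 Overview of the problem

Let $K\ge2$, let $\mathcal U\subset[0,1]$ be a known set with $2\le d<\infty$ elements, and put $\mathcal A=\mathcal U^K$. The rewards $X_t=(X_t^1,\dots,X_t^K)\in\mathcal A$, $t\in\mathbb Z$, form a stationary process. We write $X_{s:t}=(X_s,\dots,X_t)$.

**Definition 1 (Mixing coefficients).** The coefficient $\varphi(n)$ is the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over $E\in\sigma(X_t:t\le0)$ of positive probability and $F\in\sigma(X_t:t\ge n)$. The coefficient $\beta(n)$ is the total variation distance between the law of $((X_t)_{t\le0},(X_t)_{t\ge n})$ and the product of its two marginals.

We have $\beta(n)\le\varphi(n)$. The arms may depend on each other. When they are independent, each coefficient is at most the sum of those of the arms [10]. We consider two kinds of classes $\mathcal C$, each with an exponent $\theta$:

1. $\Phi_f$, the bandits with $\varphi(n)\le f(n)$ for all $n$, where $f$ is any sequence tending to $0$. Here $\theta=1/2$.
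2. $\mathcal B_{c,p}$, the bandits with $\beta(n)\le cn^{-p}$ for all $n$, where $c,p>0$. Here $\theta=\min\{1/2,\,p/(p+1)\}$.

**Definition 2 (Regret).** A policy chooses the arm $I_t$ from its previous pulls and rewards, possibly at random, and receives $X_t^{I_t}$. Let $V_T$ be the largest expected reward of a policy over $T$ steps, for the given law. The regret of a policy is
$$\mathcal R_T=V_T-\mathbb E\sum_{t=1}^TX_t^{I_t}.$$

A deterministic policy is called a *tree*. Every policy is a mixture of trees, so $V_T$ is attained by a tree.

**Theorem 1 (Minimax regret).** *Let $\mathcal C$ be one of the classes above.*

*(i) For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,K,d$ and $\mathcal C$, such that Algorithm 1 satisfies*
$$\mathcal R_T\le \frac{C\,T}{(\log T)^{\theta-\varepsilon}}$$
*on every bandit of $\mathcal C$, for all $T\ge(Kd)^2$.*

*(ii) Suppose that $\mathcal U\supseteq\{0,\frac1{128},\frac2{128},\dots,1\}$, and that $\mathcal C$ leaves the first two coefficients free, that is, $f(1)=f(2)=1$ or $c\ge2^p$. There is $c'>0$ such that, for all large $T$, every policy has*
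$$\mathcal R_T\ge \frac{c'\,T}{(\log T)^{\theta}}$$
*on some bandit of $\mathcal C$ with independent arms.*

For $\beta$-mixing we use Goldstein's maximal coupling.

**Theorem 2 ([11]).** *Any two laws on $\mathcal A^\ell$ have a coupling $(x,\tilde x)$ such that, for every $1\le n\le\ell$, the probability that $x_{n:\ell}\ne\tilde x_{n:\ell}$ equals the total variation distance between the laws of $x_{n:\ell}$ and $\tilde x_{n:\ell}$.*

## 3 Learning a Policy from Blocks

**Regret analysis.** The algorithm cuts time into blocks of length $L$ and competes with the best tree that restarts at each block. Our main technical result bounds what the restarts cost.

**Theorem 3 (Cost of forgetting).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,K,d,\mathcal C)$ such that, for every bandit of $\mathcal C$, every power of two $L$ and every $T\ge L$,*
$$\frac{V_T}{T}\le\frac{V_L}{L}+CL^{-\theta+\varepsilon}.$$

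The learning step is a standard variant of Exp4 [12]. Let $\Pi_L$ be the set of trees of length $L$. A tree maps each sequence of fewer than $L$ rewards to an arm, so $\log|\Pi_L|\le d^L\log K$.

> **Algorithm 1: Block-Exp**
>
> Let $L$ be the largest power of two with $(Kd)^L\le\sqrt T$. Put $n=\lfloor T/L\rfloor$ and $\eta=\sqrt{2\log|\Pi_L|/(nK^L)}$. Let $w_1$ be uniform on $\Pi_L$.
>
> For $i=1,\dots,n$:
> 1. Draw a tree from $w_i$ and run it for $L$ steps. Let $c_i$ be one minus its average reward.
> 2. Let $\Gamma_i$ be the set of trees that, fed with the observed rewards, would have pulled the same arms.
> 3. Put $\hat c_i(\pi)=c_i\mathbf 1\{\pi\in\Gamma_i\}/w_i(\Gamma_i)$ and $w_{i+1}(\pi)\propto w_i(\pi)e^{-\eta\hat c_i(\pi)}$.
>
> Play the remaining steps arbitrarily.

**Proposition 1.** *On every stationary bandit, the expected reward of Block-Exp is at least*
$$TV_L/L-L-\sqrt{2TL(Kd)^L\log K}.$$

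*Proof.* Condition on the whole reward process. In block $i$, the trees fall into at most $K^L$ classes according to the sequence of arms they pull, and $\Gamma_i$ is the class of the tree drawn. Trees in the same class have the same loss. Hence $\hat c_i(\pi)$ is unbiased for the loss of $\pi$. Moreover $\langle w_i,\hat c_i\rangle=c_i$ and $\mathbb E\langle w_i,\hat c_i^2\rangle\le\mathbb E[1/w_i(\Gamma_i)]\le K^L$.

The exponential weights inequality for nonnegative losses gives, for every $\pi$,
$$\sum_i\langle w_i,\hat c_i\rangle-\sum_i\hat c_i(\pi)\le\frac{\log|\Pi_L|}\eta+\frac\eta2\sum_i\langle w_i,\hat c_i^2\rangle.$$
The right side has expectation at most $\sqrt{2nK^L\log|\Pi_L|}$. Take for $\pi$ a tree attaining $V_L$. By stationarity its expected total reward is $nV_L\ge TV_L/L-L$. Multiplying the losses by $L$ gives the claim. ∎

*Proof of Theorem 1(i).* The block length is of order $\log T$. By Theorem 3 and Proposition 1,
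$$\mathcal R_T\le CTL^{-\theta+\varepsilon}+O\big(T^{3/4}\sqrt{\log T}\big).\qquad∎$$

**Discussion.** Block-Exp uses neither $\varepsilon$ nor the class, and the doubling trick removes the need to know $T$. We do not optimize its running time or the constant $C$, which is very large. Under the conditions of Theorem 1(ii), three cases stand out.

- **Finitely dependent case.** Even if $\varphi(3)=0$, no policy guarantees regret $O(T^{1-a})$ with $a>0$. The rate of [6] therefore relies on the Markov structure, and not only on fast mixing.
- **Slowly $\varphi$-mixing case.** No summability is needed. Coefficients of order $1/\log n$ give the same exponent as finite dependence.
- **Algebraically $\beta$-mixing case.** For $p\ge1$ the exponent is again $1/2$. For $p<1$ the problem is strictly harder than under $\varphi$-mixing at any rate.

## 4 The Cost of Forgetting the Past

This section proves Theorem 3. Suppose that a policy often earns much more than $V_L/L$ per step over some long stretch. From many times within that stretch, it then gains a lot before it loses a little. A policy without memory could try to join it, by inventing a past and giving up when things go badly. Repeating such attempts would beat $V_L$, which is impossible. We make this precise by induction on the length of the stretch.

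### 4.1 Rises and their quantiles

We may assume $\varepsilon<\theta$. Put $H=1-\theta+\varepsilon<1$ and fix $q$ with $1/H<q<1/(1-\theta)$. Thus
$$1<q<2,\qquad Hq>1,\qquad\text{and}\quad q<1+p\ \text{ if }\mathcal C=\mathcal B_{c,p}.$$
In this section and in the Appendix, constants depend only on $H,q,K,d,\mathcal C$ and on the parameters shown as subscripts. They never depend on $L$ or on the particular bandit.

Fix $L=2^J$ and put $g=V_L/L$. For a given tree, define
$$S(s,t)=\sum_{s<v\le t}(X_v^{I_v}-g),\qquad Y_{(s_0,s_1]}=\max_{s_0\le s\le t\le s_1}S(s,t).$$
We call $Y_I$ the *rise* over $I$. It lies in $[0,|I|]$, increases with $I$, and is subadditive over adjacent intervals. We write $Y^\pi(x)$ for the rise of a tree $\pi$ run from its root on a word $x\in\mathcal A^\ell$. Trees are truncated or extended arbitrarily when needed. The continuation of $\pi$ after a word $x$ is again a tree, denoted $\pi|x$.

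Given $\delta\in(0,1)$, let $a_j$ be the least $a\ge0$ such that $\mathbb P(Y^\pi(X_{1:2^j})>a)\le\delta$ for all trees $\pi$. Put
$$M_j=\max\Big\{1,\ \max_{i\le j}a_i2^{-iH}\Big\}.$$
Then $M_0=1$. Our aim is to bound $M_J$ by a constant.

### 4.2 Concentration inequality

The quantiles $a_j$ concern trees that have no past. The next result turns them into moment bounds for trees with an arbitrary past.

**Proposition 2.** *There are constants $\delta\in(0,1)$ and $C_1\ge1$ such that, for every tree, every $j\ge0$ and every interval $I=(s_0,s_0+2^j]$ with $s_0\ge0$,*
$$\|Y_I\|_q\le C_1M_j2^{jH}.$$

*Proof for $\Phi_f$.* We use a classical stopping argument of Ottaviani type. Choose $n$ with $f(n)\le1/4$ and put $\delta=d^{-n}/4$.

Given $X_{1:s}$, the continuation after time $s+n$ belongs to a fixed list of at most $d^n$ trees. For a fixed list, the probability that some member has rise above $a_j$ on $X_{s+n+1:s+n+2^j}$ is at most $1/4$. Conditioning on $X_{1:s}$ adds at most $1/4$. Hence
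$$\mathbb P\big(Y_{(s,s+2^j]}>a_j+n\mid X_{1:s}\big)\le1/2.$$

Let $s_{i+1}$ be the first $t\in I$ after $s_i$ with $Y_{(s_i,t]}>a_j+n$, and let $N$ be the number of times $s_1,s_2,\dots$ that exist. Then $\mathbb P(N\ge i)\le2^{-i}$ and $Y_I\le(N+1)(a_j+n+1)$. The claim follows. ∎

The proof for $\mathcal B_{c,p}$ is in the Appendix. From now on $\delta$ and $C_1$ are fixed.

### 4.3 Restarting a policy

An *$(\ell,A)$-attempt* is a tree with a stopping rule based on the observed rewards. On every word, it must stop within $\ell$ steps and satisfy $|S(0,t)|\le A$ up to and including the stopping time. Its *payoff* $h(x)$ is the value of $S$ when it stops.

**Proposition 3.** *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that, if $C_\kappa\le\ell\le L/C_\kappa$ and $A\ge\ell^H$, every $(\ell,A)$-attempt satisfies $\mathbb Eh(X_{1:\ell})\le\kappa A$.*

*Proof.* Suppose that $\mathbb Eh>\kappa A$. Then $\kappa A<\ell$. Put $n=\lfloor\kappa A/8\rfloor$. For $C_\kappa$ large, $\kappa A/16\le n\le\ell/8$.

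Consider the tree that plays the following rounds, starting at time $0$. It pulls arm 1 for $n$ steps, runs the attempt, and then pulls arm 1 until the time is a multiple of $n$. A round lasts at most $2\ell$ steps. Hence the set $\mathcal S$ of times $s<L$ at which a round begins has $|\mathcal S|\ge L/(2\ell)$. Write $h_s=h(X_{s+n+1:s+n+\ell})$. Allowing for an unfinished last round,
$$S(0,L)\ge\sum_{s\in\mathcal S}(h_s-2n)-2A.$$

Let $\Delta_s$ be the total variation distance between the law of $X_{s+n+1:s+n+\ell}$ given $X_{1:s}$ and its unconditional law. The event $\{s\in\mathcal S\}$ is determined by $X_{1:s}$, and $\mathbb E[h_s\mid X_{1:s}]\ge\kappa A-2A\Delta_s$. The definition of $g$ gives $\mathbb ES(0,L)\le0$. Dividing by $A$, we get
$$2\ge\frac{3\kappa}4\,\mathbb E|\mathcal S|-2\,\mathbb E\sum_{s\in\mathcal S}\Delta_s.\tag{1}$$

We claim that $\mathbb E\sum_{s\in\mathcal S}\Delta_s\le\frac\kappa8\mathbb E|\mathcal S|$ when $C_\kappa$ is large. In $\Phi_f$ this follows from $\Delta_s\le f(n)$. In $\mathcal B_{c,p}$, sum $\mathbb E\Delta_s\le\beta(n)$ over all multiples of $n$ below $L$. Since $H(1+p)>1$, the sum is at most
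$$2cLn^{-1-p}\le2c(16/\kappa)^{1+p}L\,\ell^{-H(1+p)}\le\frac{\kappa L}{16\ell},$$
which proves the claim.

Now (1) gives $L\le8\ell/\kappa$. This is a contradiction once $C_\kappa>8/\kappa$. ∎

We next identify the times at which an invented past is a fair substitute for the true one. Let $P[x]$ denote the stationary probability of a word $x$, possibly with gaps. Call a time $t$ *good* if
$$P[X_{t-L+1:t+L}]\le D\,P[X_{t-L+1:t}]\,P[X_{t+1:t+L}],$$
where $D$ is a constant chosen below. For every nonnegative function $\psi$ of $X_{t-L+1:t+L}$,
$$\mathbb E[\psi\,\mathbf 1\{t\text{ good}\}]\le D\,\mathbb E_\otimes\psi,\tag{2}$$
where under $\mathbb E_\otimes$ the two halves of the word are independent and have their stationary laws.

**Proposition 4.** *There is a constant $D$ with the following property. Let $k=2^{j_0}\ge2$. For all but at most $64kj_0/\delta$ integers $j\ge j_0$, with probability at least $1-\delta/2$, at least half of the times are good in each of the $k$ equal blocks of $(0,2^j]$.*

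*Proof.* Put $x=X_{t-L+1:t}$ and split $X_{t+1:t+L}=(y,z)$, where $y$ has $\min(n,L)$ letters. We have $P[x,y,z]\le P[x,z]$. So if $t$ is not good, then
$$P[x,z]>2P[x]P[z]\qquad\text{or}\qquad P[y,z]<(2/D)P[z].$$
The first event has probability at most $2\beta(n)$, since its probability under the product law is at most half its true probability. The second has probability at most $2|\mathcal A|^n/D$, by summing over $y$ and $z$. Choose $n$ and then $D$ so that the total is at most $\delta/16$.

We conclude with an energy increment argument. Let $\rho_j$ be the proportion of times in $(0,2^j]$ that are not good, and put $v_j=\mathbb E\rho_j^2\in[0,1]$. The proportions $\rho^{(1)},\dots,\rho^{(k)}$ in the blocks have average $\rho_j$, and each has the law of $\rho_{j-j_0}$. Therefore
$$\sum_i\mathbb E(\rho^{(i)}-\rho_j)^2=k(v_{j-j_0}-v_j).$$
Since $\mathbb P(\rho_j>1/4)\le\delta/4$, Chebyshev's inequality gives
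$$\mathbb P\big(\max_i\rho^{(i)}>1/2\big)\le\delta/4+16k(v_{j-j_0}-v_j).$$
The differences $v_{j-j_0}-v_j$ are nonnegative and their sum over $j$ is at most $j_0$. At most $64kj_0/\delta$ of them exceed $\delta/(64k)$. ∎

### 4.4 Induction on scales

**Proposition 5.** *The number of $j\in\{1,\dots,J\}$ with $M_j>M_{j-1}$ is bounded by a constant.*

*Proof.* The constants $k=2^{j_0}$ and $\kappa$ are chosen at the end. Put $\ell=2^j$. Discard the indices $j<j_0$, those excluded by Proposition 4, those with $\ell\notin[C_\kappa,L/C_\kappa]$, and those with $\ell^H<2/\kappa$. Their number is bounded by a constant.

For any remaining $j$, put $A=M_{j-1}\ell^H$ and fix a tree. It suffices to prove that
$$\mathbb P(Y_{(0,\ell]}>A)\le\delta.\tag{3}$$

Put $m=\ell/k$, $\mathcal I_i=((i-1)m,im]$, $Y_i=Y_{\mathcal I_i}$ and $S_t=S(0,t)$. Proposition 2 gives
$$\|Y_i\|_q\le C_1k^{-H}A.\tag{4}$$
Let $\mathcal E$ be the event that $Y_{(0,\ell]}>A$, that $\max_iY_i\le A/8$, and that at least half of the times in each block are good. By (4) and Proposition 4,
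$$\mathbb P(Y_{(0,\ell]}>A)\le\mathbb P(\mathcal E)+(8C_1)^qk^{1-Hq}+\delta/2.\tag{5}$$

For $1\le i<k$ and $t\in\mathcal I_{i+1}$, put $R_t=Y_{((i-1)m,t]}$. This is a function of $X_{1:t}$, and $Y_i\le R_t\le Y_i+Y_{i+1}$. Let $E_t$ be the event that $R_t\le A/4$ and that $S(t,\cdot)$ exceeds $A/4$ by time $\ell$ without first going below $-R_t$. We bound
$$\Sigma=\sum_{m<t\le\ell}R_t\,\mathbf 1_{E_t}\mathbf 1\{t\text{ good}\}$$
from both sides.

*Lower bound.* We count last visits to each level, in the spirit of the rising sun lemma. On $\mathcal E$, choose $s^*<t^*\le\ell$ with $S_{t^*}-S_{s^*}>A$. For $y\in[S_{s^*},S_{s^*}+A/2]$, let $u(y)$ be the last time in $[s^*,t^*]$ at which $S\le y$. Let $i(y)$ be the index of the block containing $u(y)+1$.

If $y<y'$ and $i(y)=i(y')=i$, then $u(y)\le u(y')$ and
$$y'-y\le S_{u(y')+1}-S_{u(y)}\le Y_i.$$
The levels $y$ fill an interval of length $A/2$. Hence the sum of $Y_i$ over the distinct values of $i(y)$ is at least $A/2$.

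Fix $y$ and let $i=i(y)$. Within two consecutive blocks $S$ increases by at most $A/4$, whereas $S_{t^*}-S_{u(y)}>A/2$. Hence $t^*>(i+1)m$. For every $t\in\mathcal I_{i+1}$ we have $S_t\le y+R_t\le y+A/4$. The path stays above $y\ge S_t-R_t$ on $[t,t^*]$, and $S_{t^*}-S_t>A/4$. Thus $E_t$ holds.

Since $R_t\ge Y_i$ and at least half of the times in $\mathcal I_{i+1}$ are good,
$$\Sigma\ge mA/4\quad\text{on }\mathcal E.\tag{6}$$

*Upper bound.* Fix $t$ and a value of $X_{1:t}$ with $R_t\le A/4$. Stop the continuation of the tree when $S(t,\cdot)$ leaves $[-R_t,A/4]$, or at time $\ell$. This is an $(\ell,A)$-attempt, with payoff at least $\frac A4\mathbf 1_{E_t}-R_t-1$. When it is run on an independent stationary word, Proposition 3 bounds the probability of $E_t$ by
$$4(R_t+1+\kappa A)/A\le4R_t/A+8\kappa.$$
Now use (2), (4), and the inequality $(R_t/A)^2\le(R_t/A)^q$ for $R_t\le A$. Summing over $t$ gives
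$$\mathbb E\Sigma\le km\,DA\,\big(4(2C_1)^qk^{-Hq}+2\kappa\big).\tag{7}$$

Together, (6) and (7) yield
$$\mathbb P(\mathcal E)\le16D(2C_1)^qk^{1-Hq}+8kD\kappa.$$
Since $Hq>1$, we can choose $k$ large and then $\kappa$ small so that (5) implies (3). ∎

*Proof of Theorem 3.* For every $j\ge1$, apply Proposition 2 to the two halves of $(0,2^j]$. Markov's inequality then gives $M_j\le2C_1\delta^{-1/q}M_{j-1}$. By Proposition 5, $M_J$ is bounded by a constant.

Take a tree attaining $V_T$ and cover $(0,T]$ by $\lceil T/L\rceil\le2T/L$ intervals of length $L$. By Proposition 2,
$$V_T-Tg=\mathbb ES(0,T)\le(2T/L)\,C_1M_JL^H.$$
This is the claim, because $H-1=-\theta+\varepsilon$. ∎

## 5 Lower Bounds

Theorem 1(ii) follows from Propositions 6 and 7 below. The first covers $\Phi_f$, and $\mathcal B_{c,p}$ with $p\ge1$. The second covers $p<1$.

Both constructions hide a useful bit behind an unknown function of a long word. A one-time pad keeps this dependence from showing in the mixing coefficients. Parity constructions are also used, for computational lower bounds, in [8].

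Arms $2,\dots,K$ always pay $1/2$, and *gain* means reward minus $1/2$. Let $T$ be large, $m=\lceil2\log_2T\rceil$ and $\Lambda=3000m$.

A *side symbol* $\sigma_t=(B_t,W_t,W_t')$ has independent coordinates: $W_t$ and $W'_t$ are fair signs, and $B_t$ is Bernoulli with mean $1/\Lambda$. A time with $B_t=1$ is a *marker*.

The bandits are indexed by functions $G$ from finite words of signs to signs. The *word* of a finite interval $I$ is $(W_t)_{t\in I}$, and its *secret* is
$$b(I)=G\big((W_t)_{t\in I}\big)\prod_{t\in I}W'_t.$$

We check mixing and bound $V_T$ from below for every fixed $G$. We then bound the learner's gain when the values of $G$ are independent fair signs. Some $G$ has at least the average regret.

We use the following observation twice. If an interval has geometric length with mean $\Lambda$, the probability that its word equals the word of one of at most $T$ earlier disjoint intervals, all determined by the markers, is at most
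$$m/\Lambda+T2^{-m}\le2/3000.\tag{8}$$

### 5.1 Finitely dependent arms

**Proposition 6.** *Every policy has regret $\Omega(T/\sqrt{\log T})$ on some bandit with independent arms and $\varphi(3)=0$.*

*Proof.* Let the side symbols be i.i.d. on $\mathbb Z$. Cut $\mathbb Z$ into segments, each ending with a marker. For $t$ in a segment $I$ with predecessor $I^-$, put
$$b_t=b(I^-)\prod_{s\in I,\ s<t}W_s.$$
This depends only on the side symbols before $t$. Given the side symbols, draw independent signs $U_t$ with means $\gamma b_t$, where $\gamma=1/(3000\sqrt{2\Lambda})$. Set
$$X_t^1=\tfrac12+U_t\,a(\sigma_{t-1},\sigma_t),$$
where $a$ is a bijection from pairs of side symbols onto $\{1/128,\dots,64/128\}$.

*Mixing.* Let $I$ be the segment containing $0$. Put $\xi=b_0W_0$ and $\xi'=b(I)$. The signs $(b_t)_{t\ge1}$ are functions of $\xi,\xi',B_0$ and $(\sigma_t)_{t\ge1}$.

Condition on $B_0$, on $(\sigma_t)_{t\ne0}$ and on $(U_t)_{t\le-1}$. The pair $(\xi,\xi')$ is still uniform, because $W_0$ randomizes $\xi$ and then $W_0'$ randomizes $\xi'$. Thus $(\sigma_t,U_t)_{t\ge1}$ is independent of $(\sigma_t,U_t)_{t\le-1}$. It follows that $\varphi(3)=0$.

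*Value.* Consider a policy that knows $G$ and pulls arm 1 at all odd times. At an even time $t$ it knows $\sigma_0,\dots,\sigma_{t-1}$, so it knows $b_t$ once two markers have occurred. It pulls arm 1 at an even time exactly when it knows that $b_t=1$.

Given the markers, $b_t$ is a fair sign. Each even step after time $\sqrt T$ therefore has expected gain at least $(1-o(1))\gamma/256$, and earlier even steps have nonnegative expected gain. At an odd step with $B_{t-1}=0$, the sign $b_t$ is fair given $(\sigma_{t-1},\sigma_t)$. So each odd step has expected gain at least $-\gamma/(2\Lambda)$. For large $T$,
$$V_T-T/2\ge\gamma T/600.$$

*Learner.* Let $G$ be random. Let $\mathcal H_t$ be generated by all side symbols, the learner's randomization and $U_1,\dots,U_{t-1}$. The expected gain at time $t$ is at most $\frac\gamma2\,\mathbb E\big|\mathbb E[b_t\mid\mathcal H_t]\big|$.

Let $t\in I$. The observed signs outside $I$ involve $G$ only at the words of at most $T$ segments preceding $I^-$. Suppose that the word of $I^-$ differs from all of these. Then $b_t$ is a fair sign seen through at most $n_t=|\{s\in I:s<t\}|$ independent noisy copies, each with correlation $\gamma$.

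In that case the expected absolute posterior mean equals the total variation distance between the two possible laws of these copies. Each copy contributes at most $4\gamma^2$ to their relative entropy. By Pinsker's inequality, the distance is at most $\gamma\sqrt{2n_t}$.

Using $\mathbb En_t\le\Lambda$ and (8), the expected gain at each step is at most
$$\tfrac\gamma2\big(2/3000+\gamma\sqrt{2\Lambda}\big)=\gamma/2000.$$
The average regret is therefore at least $\gamma T/1000$. ∎

### 5.2 Slowly $\beta$-mixing arms

Unlike $\varphi$-mixing, $\beta$-mixing allows rare long episodes of strong dependence. We use them to make the agent invest for a long time before she can find out the secret.

**Proposition 7.** *Let $0<p<1$. Every policy has regret $\Omega(T/(\log T)^{p/(p+1)})$ on some bandit with independent arms and $\beta(n)\le n^{-p}$ for all $n$.*

*Proof.* Put $A=\lfloor\Lambda^{1/(1+p)}/5\rfloor$. Arm 1 is the stationary version of a sequence of i.i.d. cycles, each with three phases.

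1. *Waiting.* Side symbols are drawn up to and including the first marker. The reward is $\frac12+U_ta'(\sigma_t)$, where the $U_t$ are fresh fair signs and $a'$ is a bijection onto $\{1/128,\dots,8/128\}$. Let $b$ be the secret of this phase.
2. *Investment.* This lasts $A$ steps. The $i$-th pays $(3+Q_i)/8$, where the $Q_i$ are fresh fair signs.
3. *Return.* This lasts $A$ steps. The $i$-th pays $(1+Q_i')/2$, where $Q'_i=Q_i$ if $b=1$, and $Q_i'$ is a fresh fair sign otherwise.

The phases use disjoint sets of rewards. Markers occur at rate $1/(\Lambda+2A)$.

*Mixing.* Let $\Theta_t=0$ during waiting, and let $\Theta_t\in\{1,\dots,2A\}$ count the steps of the other two phases. Put $\rho=2A/\Lambda$, so that $2\rho\le(5A)^{-p}\le1$. The Markov chain $\Theta$ has $\mathbb P(\Theta_t\ne0)\le\rho$. From any state, it is at $0$ after exactly $2A$ steps with probability at least $(1-1/\Lambda)^{2A}\ge1-\rho$.

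Let $n\ge2$. If $\Theta_{n-1}=0$, the sign $W'_{n-1}$ randomizes the current secret. So, given this event, $(X_t)_{t\ge n}$ has a fixed law $\nu$ whatever $(X_t)_{t\le0}$ may be. The joint law of past and future is thus within $\rho$ of the law of the past times $\nu$. This gives $\beta(n)\le2\rho$.

If $n\ge2A+2$, the cycle in progress at time $n-1$ always has a waiting step in $[1,n-1]$. The sign $W'$ of that step randomizes the secret, and the signs $Q_i$ of the cycle are drawn later. Hence past and future are independent given $\Theta_{n-1}$. The past influences $\Theta_{n-1}$ only through $\Theta_1$. Coupling the chain every $2A$ steps gives $\beta(n)\le\rho^{\lfloor(n-2)/(2A)\rfloor}$.

Put $j=\max\{1,\lfloor(n-2)/(2A)\rfloor\}$, so that $n\le5Aj$. The two bounds give
$$\beta(n)\le2\rho^j\le(5A)^{-p}2^{1-j}\le(5Aj)^{-p}\le n^{-p}.$$
The case $n=1$ is trivial.

*Value.* A policy that knows $G$ pulls arm 1 until it sees a marker, and afterwards during all waiting phases. From the second marker on, it knows $b$ when the investment begins. If $b=1$, it pulls arm 1 throughout the investment, with expected gain $-A/8$. It then pulls arm 1 at the return steps with $Q_i=1$, with expected gain $A/4$. In all other cases it pulls arm 2.

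Given the markers, $b$ is a fair sign. Therefore
$$V_T-\frac T2\ge\frac{AT}{16(\Lambda+2A)}-O(A).$$

*Learner.* Let $G$ be random, and condition on all phases and side symbols. Waiting steps have expected gain zero. Consider a cycle whose marker lies in $[1,T-2A]$. Let $F_i$ be the event that arm 1 is pulled at its $i$-th investment step. The pair $(F_i,b)$ is independent of $Q_i$, so this step has expected gain $-\mathbb P(F_i)/8$.

Unless $F_i$ occurs and $b=1$, the sign $Q_i'$ is fair given all earlier observations. The $i$-th return step therefore has expected gain at most $\mathbb P(F_i,\,b=1)/4$. Together, the two steps give at most $\mathbb E[b\mathbf 1_{F_i}]/8$.

If the word of the waiting phase differs from those of the earlier cycles meeting $[1,T]$, then $b$ is fair and independent of $F_i$, and this bound is zero. Otherwise the whole cycle gives at most $A/8$. By (8), the total expected gain is at most
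$$\frac{2}{3000}\cdot\frac{AT}{8(\Lambda+2A)}+O(A).$$
The average regret is thus $\Omega(AT/\Lambda)=\Omega(T\Lambda^{-p/(1+p)})$. ∎

## 6 Conclusion

For finite reward sets, mixing alone makes the best policy of a restless bandit learnable at a uniform rate, and that rate is logarithmic. Its exponent is $1/2$ under $\varphi$-mixing at any speed, and $\min\{1/2,p/(p+1)\}$ under $\beta$-mixing at rate $n^{-p}$. Restarting every $\Theta(\log T)$ steps attains these exponents.

We have not removed the factor $(\log T)^\varepsilon$, nor determined the dependence on $K$ and on the mixing time. Lower bounds for binary rewards, and the case of $\alpha$-mixing, also remain open.

## Appendix: Proof of Proposition 2 for $\mathcal B_{c,p}$

Put $r=q/(q-1)$ and $\lambda=2^{1/q-H}<1$. Then $1-H<1/r$ and $rp>q$. Fix $q_1$ with $q<q_1<\min(2q,rp)$.

**Patches.** Fix $s\ge0$ and $\ell\ge1$. Conditionally on $X_{1:s}$, apply Theorem 2 to the law of $x=X_{s+1:s+\ell}$ and the stationary law. We obtain a stationary word $\tilde x$, independent of $X_{1:s}$. The word $x$ results from replacing the first $\tau\le\ell$ letters of $\tilde x$ by a word $u$, which we call the *patch*, and
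$$\mathbb P(\tau\ge n)\le\beta(n)\le cn^{-p}.$$

Let $w$ be the probability on words $v$ of length $0,\dots,\ell$ that is proportional to $(2|\mathcal A|)^{-|v|}$. Its normalizing constant is at most $2$. Put
$$\chi=\big(\log32+\tau\log(2|\mathcal A|)\big)^{1/r}.$$
Then, for a constant $C_2$,
$$16/w(u)\le e^{\chi^r},\qquad\tau\le\ell^H\tau^{1-H}\le\ell^H\chi,\qquad\|\chi\|_{q_1}\le C_2.\tag{9}$$
The last inequality holds because $q_1/r<p$.

For a tree $\pi$ and a word $v$, let $\pi^v$ be the tree that runs $\pi$ but, during the first $|v|$ steps, feeds it rewards read from $v$. The tree $\pi^u$ pulls the same arms on $\tilde x$ as $\pi$ does on $x$. Hence
$$Y^\pi(x)\le Y^{\pi^u}(\tilde x)+\tau\le Y^{\pi^u}(\tilde x)+\ell^H\chi.\tag{10}$$

The patch may depend on $\tilde x$. We therefore need to control all the trees $\pi^v$ at once, which we do with an exponential moment.

**The induction.** Fix $j$, and put $F_i=M_j2^{iH}$ for $0\le i\le j$. Thus $F_i\ge\max(a_i,2^{iH})$. For a probability $\mu$ on trees and $x\in\mathcal A^{2^i}$, define
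$$Z_i(\mu,x)=\min\Big\{z\ge0:\ \sum_\pi\mu(\pi)\exp\big[(Y^\pi(x)/F_i-z)_+^r\big]\le4\Big\}.$$
We show that, if the constant $\delta$ is small enough,
$$\|Z_i(\mu,X_{1:2^i})\|_q\le1\qquad\text{for all }\mu\text{ and all }i\le j.\tag{11}$$

For $i=0$ we have $Y^\pi\le1\le F_0$, so $Z_0=0$.

Assume (11) for some $i<j$, and fix $\mu$. Put $\ell=2^i$ and write $x=X_{1:2\ell}=(x',x'')$. Couple $x''$ as above with a word $\tilde x$ independent of $x'$, with patch $u$. Put
$$Z'=Z_i(\mu,x'),\qquad\xi'(\pi)=(Y^\pi(x')/F_i-Z')_+.$$
Draw $\pi$ with probability proportional to $\mu(\pi)e^{\xi'(\pi)^r}$, and draw $v$ independently from $w$. Let $\mu''$ be the law of $(\pi|x')^v$. Put
$$Z''=Z_i(\mu'',\tilde x),\qquad\xi''(\pi)=\big(Y^{(\pi|x')^u}(\tilde x)/F_i-Z''\big)_+.$$

The measure $\mu''$ depends only on $x'$. The induction hypothesis therefore gives $\mathbb E(Z')^q\le1$ and $\mathbb E[(Z'')^q\mid x']\le1$. In particular $\mathbb P(\min(Z',Z'')>y)\le y^{-2q}$. So, for a constant $C_3$,
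$$\|\max(Z',Z'')\|_q\le2^{1/q},\qquad\|\min(Z',Z'')\|_{q_1}\le C_3.\tag{12}$$

Keep only the terms with $v=u$ in the definition of $Z''$. The normalizing constant of the law of $\pi$ is at most $4$, so (9) gives
$$\sum_\pi\mu(\pi)\,e^{\xi'(\pi)^r+\xi''(\pi)^r}\le16/w(u)\le e^{\chi^r}.$$
Put $\zeta=\big(((\xi')^r+(\xi'')^r)^{1/r}-\chi\big)_+$. Since $\zeta^r\le((\xi')^r+(\xi'')^r-\chi^r)_+$,
$$\sum_\pi\mu(\pi)e^{\zeta(\pi)^r}\le2.\tag{13}$$
Hölder's inequality gives $\xi'+\xi''\le2^{1/q}(\zeta+\chi)$. By subadditivity of rises and (10), every $\pi$ satisfies
$$Y^\pi(x)/F_{i+1}\le\bar Z+\lambda\zeta(\pi),\qquad\text{where }\bar Z=2^{-H}(Z'+Z'')+2\chi.\tag{14}$$
Write $Z=Z_{i+1}(\mu,x)$. By (13) and (14), $Z\le\bar Z$.

We next show that $Z$ is usually zero. For $R>0$, the constant
$$C_R=\sup_{z\ge0}\big[(R+\lambda z)^r-\lambda z^r\big]$$
is finite, because $\lambda^r<\lambda$. Let $\nu=\mu\{\pi:Y^\pi(x)>F_{i+1}\}$. Since $F_{i+1}\ge a_{i+1}$, we have $\mathbb E\nu\le\delta$.

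If $\bar Z\le R$, then (13), (14) and Hölder's inequality give
$$\sum_\pi\mu(\pi)\exp\big[(Y^\pi(x)/F_{i+1})^r\big]\le e+e^{C_R}\,2^\lambda\,\nu^{1-\lambda}.$$
The right side is at most $4$ when $\nu\le\nu_R$, for some constant $\nu_R>0$. In that case $Z=0$. By Markov's inequality,
$$\mathbb P(Z>0)\le\frac{2+2C_2}{R}+\frac\delta{\nu_R}.$$

Finally, $Z\le\bar Z\,\mathbf 1\{Z>0\}$. By (9), (12) and Hölder's inequality,
$$\|Z\|_q\le\lambda+(C_3+2C_2)\,\mathbb P(Z>0)^{1/q-1/q_1}.$$
Choose $R$ large and then $\delta$ small so that the right side is at most $1$. These choices do not depend on $i$, $j$, $\mu$ or $M_j$. This proves (11).

**Conclusion.** Fix a tree $\pi$ and an interval $I=(s_0,s_0+2^j]$. Couple the word on $I$ with a word $\tilde x$ independent of $X_{1:s_0}$, with patch $u$. Given $X_{1:s_0}$, let $\mu$ be the law of $(\pi|X_{1:s_0})^v$ for $v$ drawn from $w$, and put $Z=Z_j(\mu,\tilde x)$. Applying (11) conditionally on $X_{1:s_0}$ gives $\|Z\|_q\le1$.

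Keep only the term $v=u$ in the definition of $Z$, and use (9) and (10). This gives $Y_I\le F_j(Z+2\chi)$. Therefore
$$\|Y_I\|_q\le(1+2C_2)\,M_j2^{jH}.\qquad∎$$
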